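\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\risk}{\mathfrak{M}_n}
\newcommand{\dpsd}{d_{\mathrm{psd}}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\softmean}{\mathtt{SOFTMEAN}}

\title{A Phase Transition for Adaptive Private Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

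\begin{document}
\maketitle

\begin{abstract}
We determine the minimax error of $(\eps,\delta)$-differentially private
mean estimation in the Mahalanobis norm when the covariance $\Sigma$ is
unknown and $\E\norm{X-\mu}_\Sigma^p\le\tau^pd^{p/2}$, the heavy-tailed
setting of Duchi, Haque, and Kuditipudi. The error is infinite until the
sample size reaches $(\Theta(1)\,\tau^2d)^{p/(p-2)}\log(1/\delta)/\eps$.
With four moments this is quadratic in $d$, although a nearly linear sample
suffices if $\Sigma$ is known or privacy is not required. Above the
threshold we find the rate to within numerical constants and attain it in
polynomial time, closing the gap those authors leave open. We also show
that even for data of Mahalanobis radius $O(\sqrt d)$, every private
estimator using fewer than $c\,d\log(1/\delta)/\eps$ observations has
squared error at least linear in the condition number of $\Sigma$.
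\end{abstract}

\section{Introduction}

An unknown covariance costs the sample mean nothing, and on sub-Gaussian
data it costs private estimators almost nothing. We show that with heavier
tails it costs a polynomial factor in the sample size, and we identify
the factor.

Let $X_1,\dots,X_n$ be i.i.d.\ from a distribution on $\R^d$ with mean
$\mu$ and covariance $\Sigma$, both unknown, and measure error in the norm
$\norm{v}_\Sigma=\sqrt{v^T\Sigma^{-1}v}$. For $p\in(2,\infty]$, let
$\cP_{p,\tau}$ consist of the distributions with $\Sigma\succ0$ and
\[
  \big(\E\norm{X-\mu}_\Sigma^p\big)^{1/p}\le\tau\sqrt d .
\]
Write $L=\log\frac1\delta$. Duchi, Haque, and Kuditipudi~\cite{DHK} give an
$(\eps,\delta)$-differentially private estimator for this class. Up to
logarithmic factors, for $p\ge4$ their guarantee is
\[
  \text{error}\lesssim\sqrt{\frac dn}+\frac{\tau dL}{n^{1-1/p}\eps}
  \qquad\text{provided that}\qquad
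  n\gtrsim\Big(\frac{\tau^2dL^2}{\eps^2}\Big)^{\frac p{p-2}} .
\]
The privacy term exceeds the lower bound they quote by about
$(\sqrt d/\eps)^{1/p}$, and they ask for the optimal dependence on $d$ and
$\eps$. The condition on $n$ leaves a larger gap. It is superlinear in $d$,
while for known $\Sigma$ about $d/\eps$ observations give constant error
with no moment beyond the second~\cite{KSU}.

We close both gaps. The superlinear sample size is necessary: for
\[
  n\le(c\,\tau^2d)^{\frac p{p-2}}\,\frac L\eps ,
\]
no private estimator has any finite error bound over $\cP_{p,\tau}$. Once
$n$ exceeds the same expression with a larger numerical constant, the
minimax error is of order
\begin{equation}\label{eq:rate}
  \sqrt{\frac dn}+\psi,\qquad
  \psi:=\min\bigg\{\Big(\frac{\tau d\sqrt L}{n\eps}\Big)^{\frac p{p+2}},\;
  \tau\sqrt d\,\Big(\frac{\sqrt{dL}}{n\eps}\Big)^{1-\frac1p}\bigg\},
\end{equation}
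with no hidden logarithms, and knowing $\Sigma$ to within a factor of two
would not reduce it (Theorem~\ref{thm:main}). Adaptation is thus impossible
below the threshold and free above it.

The distributions that force infinite error span an enormous range of
scales. For $p=\infty$ and constant $\tau$, where the threshold is
$dL/\eps$, we show that the transition also occurs at ordinary condition
numbers. If $I\preceq\Sigma\preceq\kappa I$ and
$d/\eps\le n\le c\,dL/\eps$, every private estimator has worst-case error at
least of order $\sqrt{\kappa d/(n\eps)}$ (Theorem~\ref{thm:kappa}). This is
the error of estimators that make no attempt to adapt to $\Sigma$.

\subsection{Related work}

Brown et al.~\cite{BGSUZ} first showed that privately estimating a mean in
Mahalanobis norm need not require estimating $\Sigma$. Duchi et
al.~\cite{DHK} and Brown, Hopkins, and Smith~\cite{BHS} gave fast
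estimators, and Anderson et al.~\cite{ABMT} a sample-optimal
polynomial-time estimator for Gaussians. Liu, Kong, and Oh~\cite{LKO} obtain
nearly linear sample complexity for sub-Gaussian data and for data whose
standardized moments are bounded in every direction. Our results show that
a bound on the moments of the norm cannot replace their assumptions. For
known or bounded covariance, heavy-tailed rates under related moment
conditions appear in~\cite{BD,KSU,Nar}.

The closest lower bound is that of Gaucher et al.~\cite{GLSUZ}, who show
that for $n\le d-2$ there are Gaussian distributions on which a private
estimator has finite Mahalanobis error with probability at most $n\delta$.
No Gaussian example can go much beyond $n=(d+L)/\eps$~\cite{BGSUZ}, and we
know of no earlier information-theoretic lower bound for this problem that
is superlinear in $d$.

Our lower bounds draw on three known ideas. Lemma~\ref{lem:cover} is a
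continuous version of the recursion by which Bun, Nissim, Stemmer, and
Vadhan~\cite{BNSV} rule out private interior points on the line.
(Aliakbarpour et al.~\cite{ASSU} show that a univariate moment condition
circumvents that impossibility.) The lower bound for the rate is a
fingerprinting argument~\cite{BUV,DSSUV} applied to a rare mixture
component, as in~\cite{Nar}. Throughout, we gain the dependence on $L$ by
group privacy, following Steinke and Ullman~\cite{SU}.

Our estimator follows the plan of~\cite{BGSUZ,DHK,BHS}: test for
stability~\cite{DL}, then add noise shaped by a stable covariance estimate.
Those estimators abort if they find more than about $L/\eps$ outliers, while
attaining~\eqref{eq:rate} can require trimming polynomially more. We instead
use the weights of a Maronna-type M-estimator~\cite{Mar}, applied to the
lifted points $(1,x_i)$ as in Kent and Tyler~\cite{KT}. Reweighting to cap
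leverage scores also appears in~\cite{CLMMPS}. The new ingredient is that
these weights have constant $\ell_1$ sensitivity on every sample.

\subsection{Organization}

Section~\ref{sec:prelim} collects notation and standard results.
Section~\ref{sec:constructions} describes the hard distributions and the
estimator, and Section~\ref{sec:main} states the main theorems.
Section~\ref{sec:analysis} analyzes the estimator. We defer the proofs of
the lower bounds to Section~\ref{sec:lower} and the stability of the weights
to Section~\ref{sec:weights}. Appendix~\ref{sec:compute} treats computation.

\section{Preliminary definitions and standard tools}\label{sec:prelim}

\subsection{Notation}

\paragraph{Matrices and norms.}
An unadorned $\norm\cdot$ is the Euclidean norm. For $A\succeq0$ set
$\norm z_A^2=\sup_v\{2\ip vz-v^TAv\}$, which is $z^TA^\dagger z$ on the
column space of $A$ and $+\infty$ elsewhere. This quantity is nonincreasing
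in $A$, and if $A_k\downarrow A$ then $\norm z_{A_k}\uparrow\norm z_A$. When
it is finite, $zz^T\preceq\norm z_A^2A$. If $A$ and $A'$ have the same
column space, $\dpsd(A,A')$ is the larger of the nuclear norms of
$A^{\dagger/2}(A-A')A^{\dagger/2}$ and $A'^{\dagger/2}(A-A')A'^{\dagger/2}$.

\paragraph{Parameters.}
The letters $c,C$ and the symbols $\lesssim,\asymp$ involve only numerical
constants. We abbreviate
\[
  L=\log\frac1\delta,\qquad m=\frac{n\eps}L,\qquad\sigma=\tau\sqrt d,\qquad
  s=\frac{\sqrt{dL}}{n\eps}=\frac{\sqrt{d/L}}m ,
\]
so that $\psi=\min\{(\sigma s)^{p/(p+2)},\sigma s^{1-1/p}\}$. For $p=\infty$
we read expressions in $p$ as their limits. The following holds throughout.

\begin{assumption}\label{ass:par}
We have $p\in(2,\infty]$, $\tau\ge2$, $0<\eps\le1$, and
$e^{-d}\le\delta\le(2n)^{-2}$.
\end{assumption}

\noindent
In particular $1\le L\le d$, $\log(16/\delta)\le3L$, and
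$2n\delta\le\sqrt\delta\le\frac12$. The condition $\delta\ge e^{-d}$ is that
of~\cite{DHK}. Some strengthening of their condition $\delta\le1/n$ is
needed for infinite error, because publishing one random observation is
$(0,1/n)$-private.

\subsection{Privacy and minimax error}

Random variables $Y,Y'$ are \emph{$(\eps,\delta)$-close} if
$\P(Y\in O)\le e^\eps\P(Y'\in O)+\delta$ for all measurable $O$, and
likewise with $Y$ and $Y'$ exchanged. An estimator is \emph{private} if its
outputs on any two samples differing in one entry are
$(\eps,\delta)$-close~\cite{DR}. Estimators may return $\bot$, which counts
as infinite error. The minimax error over a class $\cP$ is
\[
  \risk(\cP)=\inf\Big\{r:\text{ some private }\muhat\text{ has }
  \P_P(\norm{\muhat-\mu}_\Sigma\le r)\ge0.9\text{ for all }P\in\cP\Big\}.
\]
We use composition, group privacy, and the Laplace mechanism in their usual
forms~\cite{DR}, along with the following result.

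\begin{lemma}[{\cite[Section 2.3]{DHK}}]\label{lem:gauss}
Let $\eps_0\le1$, $\delta_0\le\frac12$, and $A,A'\succeq0$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\gamma\ge\eps_0^{-1}\norm{b-b'}_A\sqrt{2\log(5/(4\delta_0))}$,
then $\normal(b,\gamma^2A)$ and $\normal(b',\gamma^2A)$ are
$(\eps_0,\delta_0)$-close.
\item If $6\dpsd(A,A')\log(2/\delta_0)\le\eps_0$, then $\normal(b,A)$ and
$\normal(b,A')$ are $(\eps_0,\delta_0)$-close.
\end{enumerate}
\end{lemma}

\subsection{Concentration inequalities}

We need four standard facts~\cite{BLM,Tropp,Ver}.
\begin{enumerate}[label=(F.\roman*)]
\item\label{f:chernoff} A sum $S$ of independent $[0,B]$-valued variables
is at most $2\E S+Bt$ with probability at least $1-e^{-t}$.
\item\label{f:matrix} Let $S$ be a sum of independent positive semidefinite
$D\times D$ matrices of norm at most $B$, with $aI\preceq\E S\preceq a'I$.
For $t\in(0,1)$, we have $(1-t)aI\preceq S\preceq2a'I$ except with
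probability $De^{-t^2a/(2B)}+De^{-a'/(3B)}$.
\item\label{f:vector} A sum of $n$ independent centered vectors in $\R^d$,
each with norm at most $B$ and covariance at most $I$, has norm at most
$C(\sqrt{n(d+t)}+Bt)$ with probability at least $1-e^{-t}$.
\item\label{f:sv} For $k\le d$, all singular values of a $d\times k$
standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt d$, except with
probability $2e^{-t^2/2}$.
\end{enumerate}

\section{Constructions}\label{sec:constructions}

\subsection{The hard distributions}\label{sec:hard}

All of our privacy lower bounds use one family. Fix \emph{atoms}
$a_1,\dots,a_k\in\R^d$ and a \emph{mass} $\alpha\le1/k$, and put $a_0=0$.
Let $P_a$ be the law of
\[
  X=a_J+S ,
\]
where the label $J\in\{0,\dots,k\}$ has $\P(J=j)=\alpha$ for $j\ge1$, and
$S$ is an independent uniform element of $\{\pm1\}^d$. Then
$\mu=\alpha\sum_ja_j$ and $\Sigma=I+\cov(a_J)$.

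If $\alpha=1/k$, then $\ip v{a_j-\mu}^2\le(k-1)v^T\cov(a_J)v$ and
$\ip vS^2\le d\norm v^2$ for all $v$ and $j\ge1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:radius}
  \norm{X-\mu}_\Sigma^2\le k-1+d\quad\text{almost surely.}
\end{equation}

We will draw the atoms at random, as functions of a random element $\omega$,
and then sample $X_1,\dots,X_n$ from $P_a$. Each atom appears about
$n\alpha$ times. When this is much smaller than $L/\eps$, a private
estimator cannot depend much on any one atom.

\begin{lemma}[Hiding an atom]\label{lem:hide}
Let $\muhat$ be private and let $\ell=2\eps n\alpha$. For each $j\in[k]$
there is a random variable $Y_j$, a function of $a_{-j}$ and of randomness
independent of $\omega$, such that for every jointly measurable family of
sets $O=O(\omega)$,
\[
  \P(\muhat\in O)\le e^\ell\big(\P(Y_j\in O)+n\alpha\delta\big).
\]
\end{lemma}

\begin{proof}
Let $N\sim\mathrm{Bin}(n,\alpha)$ count the observations with label $j$, and
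let $\muhat'$ be the output after we replace them by $0$. Applying group
privacy conditionally on $\omega$, the labels, and the signs gives
\[
  \P(\muhat\in O)\le\E\big[e^{\eps N}1\{\muhat'\in O\}\big]
  +\delta\,\E\big[Ne^{\eps(N-1)}\big].
\]
Let $Y_j$ be $\muhat'$ when the labels are drawn from their law tilted by
$e^{\eps N}$. The labels are independent of $\omega$, so the first term
equals $\E[e^{\eps N}]\,\P(Y_j\in O)$. Finally, as $e^\eps-1\le2\eps$,
\[
  \E e^{\eps N}=(1+(e^\eps-1)\alpha)^n\le e^\ell,\qquad
  \E[Ne^{\eps(N-1)}]=n\alpha(1+(e^\eps-1)\alpha)^{n-1}\le n\alpha e^\ell.
  \qedhere
\]
\end{proof}

\subsection{Stable weights}\label{sec:weights-def}

Given a sample $x_1,\dots,x_n$, let $z_i=(1,x_i)\in\R^{d+1}$. For a
\emph{level} $\lambda>0$, consider the equations
\begin{equation}\label{eq:fixed}
  w_i=u\big(\norm{z_i}_M^2/\lambda\big),\qquad
  M=\sum_{i=1}^nw_iz_iz_i^T,\qquad
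  u(t)=\min\Big\{1,\frac2{1+t}\Big\},
\end{equation}
where $u(\infty)=0$. We show in Section~\ref{sec:weights} that they have a
coordinatewise greatest solution $w\in[0,1]^n$. Let $\widetilde w$ be any
deterministic approximation with $\norm{\widetilde w-w}_1\le\frac14$;
Appendix~\ref{sec:compute} computes one in polynomial time. The
\emph{rounded weights at level $\lambda$} are
\[
  v_i=\min\{1,(4\widetilde w_i-2)_+\}.
\]

\begin{proposition}\label{prop:weights}
The following hold for every sample and every level $\lambda$.
\begin{enumerate}[label=\textup{(W.\roman*)}]
\item\label{w:lev} \emph{Bounded leverage.} We have
$w_iz_iz_i^T\preceq2\lambda M$, and $\norm{z_i}_M^2\le7\lambda$ if $v_i>0$.
\item\label{w:round} \emph{Rounding.} We have $v_i\le4w_i$ and
$1-v_i\le4(1-w_i)$.
\item\label{w:mono} \emph{Monotonicity.} The matrix $M$ is nondecreasing in
$\lambda$.
\item\label{w:stable} \emph{Stability.} If $v'$ are the rounded weights of a
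sample differing only in entry $j$, then
$v_j+v_j'+\sum_{i\ne j}|v_i-v_i'|\le20$.
\end{enumerate}
\end{proposition}

\noindent
See Section~\ref{sec:weights} for a proof. Property~\ref{w:stable} holds no
matter how many points are downweighted.

\subsection{The private estimator}

The estimator uses two levels. The larger, $\lambda$, is set by the privacy
budget and determines the shape of the noise. The smaller, $\rho$, trims the
mean at Mahalanobis radius about $R$ and determines the size of the noise.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm} $\softmean$.\quad
\textbf{Input:} data $x_{1:n}$.\quad
\textbf{Parameters:} radius $R$, budget $(\eps,\delta)$.
\begin{enumerate}[nosep]
\item Set $\lambda=10^{-5}\eps/L$, $\rho=4R^2/n$, and
$\gamma=1100\sqrt{\rho L}/\eps$.
\item Compute the rounded weights $v$ at level $\lambda$ and $\bar v$ at
level $\rho$.
\item Set $N=\sum_i(1-v_i)$, $A=\sum_iv_iz_iz_i^T$, and
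$b=\sum_i\bar v_iz_i$.
\item Draw $W\sim\mathsf{Lap}(40/\eps)$. If $N+W>1/(8\lambda)$, return
$\bot$.
\item Draw $(Y_0,\dots,Y_d)\sim\normal(b,\gamma^2A)$. Return
$\muhat=(Y_1,\dots,Y_d)/Y_0$, or $\bot$ if $Y_0=0$.
\end{enumerate}
\end{minipage}}
\end{center}

\noindent
We write $(w,M)$ and $(\bar w,\bar M)$ for the solutions of~\eqref{eq:fixed}
at levels $\lambda$ and $\rho$. We also set $R_0=\frac12\sqrt{n\lambda}$, so
that $R\le R_0$ is equivalent to $\rho\le\lambda$.

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
There is a numerical constant $C_0$ for which the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $n\le(\tau^2d/22)^{p/(p-2)}L/\eps$, then
$\risk(\cP_{p,\tau})=\infty$.
\item If
\begin{equation}\label{eq:large}
  n\ge(C_0\tau^2d)^{p/(p-2)}L/\eps ,
\end{equation}
then $\risk(\cP_{p,\tau})\asymp\sqrt{d/n}+\psi$. The estimator $\softmean$
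attains this error with probability $1-\delta$, and the lower bound holds
even among distributions with $I\preceq\Sigma\preceq2I$.
\end{enumerate}
\end{theorem}

The theorem combines four propositions, whose proofs we defer. The first two
are lower bounds (Sections~\ref{sec:pf-infinite} and~\ref{sec:pf-rate}).

\begin{proposition}[Unbounded error]\label{prop:infinite}
Let the integer $k\ge1$ satisfy $k^{1-2/p}\le(\tau^2-1)d+1$. For every
private $\muhat$ and every $K<\infty$, there is a product distribution
$P\in\cP_{p,\tau}$ with $\Sigma=\mathrm{diag}(\Sigma_{11},1,\dots,1)$ such
that
\[
  \P_P(\norm{\muhat-\mu}_\Sigma\le K)\le(n+1)\delta\,e^{2\eps n/k}.
\]
\end{proposition}

\begin{proposition}[Rate]\label{prop:rate}
Under~\eqref{eq:large},
$\risk(\{P\in\cP_{p,\tau}:I\preceq\Sigma\preceq2I\})\gtrsim\sqrt{d/n}+\psi$.
\end{proposition}

\noindent
The other two concern the estimator (Section~\ref{sec:analysis}).

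\begin{proposition}[Privacy]\label{prop:privacy}
If $R\le R_0$, then $\softmean$ is $(\eps,\delta)$-differentially private.
\end{proposition}

\begin{proposition}[Accuracy]\label{prop:accuracy}
Assume~\eqref{eq:large}, let $7\sigma\le R\le R_0$, and put
$q=(\sigma/R)^p$. For every $P\in\cP_{p,\tau}$, with probability at least
$1-\delta$ the output of $\softmean$ satisfies
\[
  \norm{\muhat-\mu}_\Sigma\lesssim\sqrt{d/n}+\min\{Rq,\sqrt q\}+Rs .
\]
\end{proposition}

\noindent
The upper and lower bounds share the same critical radius and trimmed mass.

\begin{lemma}\label{lem:params}
Let $R_*=\psi/s$ and $q_*=\max\{s,\psi^2\}$. Under~\eqref{eq:large} with
$C_0\ge1$,
\[
  R_*q_*^{1/p}=\sigma,\qquad\min\{R_*q_*,\sqrt{q_*}\}=\psi,\qquad
  \sigma^2\le R_*^2\le\frac m{C_0},\qquad
  \frac1m\le s\le q_*\le ms^2\le1 .
\]
\end{lemma}

\begin{proof}
The increasing function $x\mapsto\max\{xs^{1/p},x^{1+2/p}\}$ takes the value
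$\sigma s$ at $x=\psi$, which is the first identity. The second follows by
considering the two possible values of $q_*$. As $L\le d$, we have
$q_*\ge s\ge1/m$, so $R_*^2\le\sigma^2m^{2/p}\le m/C_0$ by~\eqref{eq:large}.
Hence both $s$ and $\psi^2=R_*^2s^2$ are at most $ms^2=d/(Lm)\le1$. Finally,
$q_*\le1$ gives $R_*\ge\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), take $k=\lfloor(3\sigma^2/4)^{p/(p-2)}\rfloor$ in
Proposition~\ref{prop:infinite}, which is allowed because $\tau\ge2$. Then
$k\ge8(\sigma^2/22)^{p/(p-2)}\ge8m$, so $2\eps n/k\le L/4$. For every $K$,
the success probability on some distribution is therefore at most
$2n\delta\cdot\delta^{-1/4}\le\delta^{1/4}<0.9$.

For (b), the lower bound is Proposition~\ref{prop:rate}. For the upper bound
take $R=7R_*$. Since $R_0^2=m/(4\cdot10^5)$, Lemma~\ref{lem:params} gives
$7\sigma\le R\le R_0$ for large $C_0$. We have $q\le q_*/7$, so
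$\min\{Rq,\sqrt q\}\le\psi$, and $Rs=7\psi$. Now apply
Propositions~\ref{prop:privacy} and~\ref{prop:accuracy}.
\end{proof}

Our second theorem, proved in Section~\ref{sec:pf-kappa}, treats bounded
data with a bounded condition number.

\begin{theorem}\label{thm:kappa}
Let $d\ge C$, $\kappa\ge2$, and $n\le dL/(2560\,\eps)$. Then
\[
  \risk\big(\{P\in\cP_{\infty,2}:I\preceq\Sigma\preceq\kappa I,\
  \norm\mu^2\le\kappa\}\big)
  \gtrsim\sqrt{\kappa\min\Big\{1,\frac d{n\eps}\Big\}} .
\]
\end{theorem}

\noindent
The bound is tight when $n\gtrsim d\log(d)/\eps$. Indeed, the estimator
of~\cite[Theorem 1.4]{KSU}, applied to $X_i/\sqrt\kappa$, has Euclidean
error $O(\sqrt{\kappa d/(n\eps)})$ on this class, and $\Sigma\succeq I$.

\begin{example}[Bounded Mahalanobis radius]
Take $p=\infty$ and $\tau=2$. The threshold is $n\asymp dL/\eps$, and above
it the privacy term is $d\sqrt L/(n\eps)$. These are the two privacy terms
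in the guarantee of~\cite{BHS}. Both can be improved for sub-Gaussian
data~\cite{BGSUZ,LKO}, but neither can be improved if one assumes only the
absence of Mahalanobis outliers. As $n$ grows by a constant factor across
the threshold, the error at condition number $\kappa$ falls from at least
$c\sqrt{\kappa/L}$ to at most $C/\sqrt L$.
\end{example}

\begin{example}[Four moments]
Take $p=4$ and $\tau=2$. Finite error requires $n\gtrsim d^2L/\eps$, even if
only one entry of $\Sigma$ is unknown. The lower bound quoted in~\cite{DHK}
is the second expression in the minimum~\eqref{eq:rate}. It is the true
privacy term for $n\eps\gtrsim d^{5/2}\sqrt L$, but it overstates the error
closer to the threshold. For instance, if $\eps=1/d$, $L\asymp\log d$, and
$n$ is at the threshold~\eqref{eq:large}, then up to logarithms that
expression is $d^{-5/8}$ while the minimax error is $d^{-2/3}$.
\end{example}

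\section{Privacy and accuracy analysis}\label{sec:analysis}

\subsection{Proof of Proposition~\ref{prop:privacy}}

Consider samples differing in entry $j$, and mark quantities for the second
with primes. By~\ref{w:stable} we have $|N-N'|\le20$, so the test in step~4
is $(\eps/2,0)$-private. If $\max\{N,N'\}>1/(4\lambda)$, then each sample
passes the test with probability at most
$\P(W\le20-1/(8\lambda))\le\delta$, and the outputs are $(0,\delta)$-close.
We may therefore assume $N,N'\le1/(4\lambda)$, and it suffices to show that
the two Gaussians in step~5 are $(\eps/2,\delta)$-close.

Since $w_i-v_i\le(1-v_i)w_i$, property~\ref{w:lev} gives
$M-A\preceq2\lambda NM\preceq\frac12M$. With~\ref{w:mono} this yields
$\bar M\preceq M\preceq2A$. By~\ref{w:lev} again,
\begin{equation}\label{eq:lev-A}
  \norm{z_i}_A^2\le14\lambda\ \text{ if }v_i>0,\qquad
  \norm{z_i}_A^2\le14\rho\ \text{ if }\bar v_i>0,
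\end{equation}
and likewise for the second sample. Using~\ref{w:stable},
\[
  A-A'\preceq v_jz_jz_j^T+\sum_{i\ne j}(v_i-v_i')_+z_iz_i^T
  \preceq280\lambda A\preceq\tfrac12A .
\]
Thus $A\preceq2A'$, and by symmetry $A'\preceq2A$. After doubling its
constants, \eqref{eq:lev-A} therefore holds for the points of either sample
in either norm. The triangle inequality and~\ref{w:stable}, applied at both
levels, give
\[
  \dpsd(A,A')\le560\lambda,\qquad\norm{b-b'}_A\le20\sqrt{28\rho}.
\]
Apply Lemma~\ref{lem:gauss} with $(\eps_0,\delta_0)=(\eps/4,\delta/8)$. Its
hypotheses hold because $80\sqrt{28\cdot6}\le1100$ and
$6\cdot560\lambda\cdot3L\le\eps/4$. So consecutive laws in the list
$\normal(b,\gamma^2A)$, $\normal(b',\gamma^2A)$, $\normal(b',\gamma^2A')$
are $(\eps/4,\delta/8)$-close, and the first and last are
$(\eps/2,\delta)$-close. \qed

\subsection{Proof of Proposition~\ref{prop:accuracy}}

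An invertible affine map of the data acts linearly on the $z_i$ and leaves
$w$ and $\bar w$ unchanged. For given $v$ and $\bar v$, it transforms the
output by the same map. We use only properties
\ref{w:lev}--\ref{w:mono} of the rounded weights, which are invariant, so we
may assume $\mu=0$ and $\Sigma=I$. Then $\E z_iz_i^T=I$.

\paragraph{Concentration.}
Let $\cI=\{i:\norm{X_i}\le R\}$, and define
\[
  G_R=\sum_{i\in\cI}z_iz_i^T,\qquad
  G=\sum_{\norm{X_i}\le R_0}z_iz_i^T,\qquad
  N_0=\#\{i:\norm{X_i}>R_0\}.
\]
For $r>\sigma$ and $j\in\{0,1,2\}$, the moment condition gives
$\E[\norm X^j1\{\norm X>r\}]\le r^j(\sigma/r)^p$. Put
$\vartheta=R_0^2(\sigma/R_0)^p$. For finite $p$, condition~\eqref{eq:large}
gives
$\vartheta^{2/p}=\sigma^2(R_0^2)^{-(1-2/p)}\le4\cdot10^5/C_0$, so
$\vartheta\le1/200$ for large $C_0$. For $p=\infty$ we have $\vartheta=0$.

We claim that each of the following fails with probability at most
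$\delta/8$:
\begin{enumerate}[label=(E.\roman*),nosep]
\item\label{e:G} $\frac34nI\preceq G\preceq2nI$;
\item\label{e:far} $N_0\le1/(16\lambda)$;
\item\label{e:out} $n-|\cI|\le2nq+3L$;
\item\label{e:trace} $\tr(G-G_R)\le4nqR^2+n/4$;
\item\label{e:mean}
$\norm{\sum_{i\in\cI}X_i}\lesssim n\min\{Rq,\sqrt q\}+\sqrt{nd}+RL$.
\end{enumerate}
The summands of $G$ have norm at most $2R_0^2=n\lambda/2$, and
$(1-2\vartheta)nI\preceq\E G\preceq nI$. By~\ref{f:matrix}, \ref{e:G} fails
with probability at most $2(d+1)e^{-1/(20\lambda)}$, which is less than
$\delta/8$ because $d\le n$. The next three claims are~\ref{f:chernoff} with
$t=3L$, since the three sums have means at most $4\vartheta/\lambda$, $nq$,
and $2nqR^2$. Claim~\ref{e:mean} follows from~\ref{f:vector} and
\[
  \norm{\E[X1\{\norm X\le R\}]}=\norm{\E[X1\{\norm X>R\}]}
  \le\min\{Rq,\sqrt q\},
\]
where the bound $\sqrt q$ is Cauchy--Schwarz in each direction. We assume
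from now on that these five events hold and that $W\le1/(16\lambda)$, which
also fails with probability at most $\delta/8$.

\paragraph{The weights at level $\lambda$.}
If $\norm{X_i}\le R_0$, then $\norm{z_i}_G^2\le\lambda$ by~\ref{e:G}. By
Lemma~\ref{lem:full} below, all such points have $w_i=1$, and hence $v_i=1$.
So $N\le N_0$ and the test passes. Moreover $M\preceq G+2\lambda N_0M$
by~\ref{w:lev}. Therefore
\begin{equation}\label{eq:M-upper}
  \bar M\preceq M\preceq3nI,\qquad A\preceq4M\preceq12nI .
\end{equation}

\paragraph{The weights at level $\rho$.}
The matrix $G_R$ may be nearly singular, because the variance in some
directions may come entirely from points outside $\cI$. Points of $\cI$ can
then be downweighted too. To bound this effect, we fill in the missing
directions with $H=(\frac n2I-G_R)_+$, the matrix positive part.
By~\ref{e:G} we have $\frac n2I-G_R\preceq(G-G_R)-\frac n4I$, where
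$G-G_R\succeq0$. Comparing eigenvalues and using~\ref{e:trace},
\[
  \tr H\le\big(\tr(G-G_R)-n/4\big)_+\le4nqR^2 .
\]
Since $H+G_R\succeq\frac n2I$, every $i\in\cI$ has
$\norm{z_i}_{H+G_R}^2\le4R^2/n=\rho$. By Lemma~\ref{lem:full}, adding the
offset $H$ gives all these points weight one. Lemma~\ref{lem:offset} bounds
the effect of removing the offset:
\[
  \sum_{i\in\cI}(1-\bar w_i)\le\frac{2\tr H}{n\rho}\le2nq .
\]

Let $\Delta_i=\bar v_i-1\{i\in\cI\}$. By~\ref{w:round} and~\ref{e:out},
$\norm\Delta_1\le10nq+3L$. If $\Delta_i\ne0$, then $i\in\cI$ or
$\bar v_i>0$, so $\norm{z_i}\le10R$ by~\ref{w:lev} and~\eqref{eq:M-upper}.
Also $\sum_i|\Delta_i|z_iz_i^T\preceq G_R+4\bar M\preceq14nI$. The triangle
and Cauchy--Schwarz inequalities now give
\begin{equation}\label{eq:bias}
  \Big\|\sum_i\Delta_iX_i\Big\|
  \le\min\Big\{10R\norm\Delta_1,\sqrt{14n\norm\Delta_1}\Big\}
  \lesssim n\min\{Rq,\sqrt q\}+RL+\sqrt{nL}.
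\end{equation}

\paragraph{The noise.}
By~\eqref{eq:M-upper}, the vector $\xi=Y-b$ has covariance at most
$C(R^2L/\eps^2)I$. Except with probability $\delta/4$, therefore,
$\norm\xi\lesssim R\sqrt{dL}/\eps=nRs$ and
$|\xi_0|\lesssim RL/\eps\le n/\sqrt m$. Since $q\le1/49$ and $m\ge C_0$, for
large $C_0$ we obtain
\[
  Y_0=\sum_i\bar v_i+\xi_0\ge n-10nq-3L-|\xi_0|\ge n/2 .
\]
Add the bounds~\ref{e:mean}, \eqref{eq:bias}, and that on $\norm\xi$, and
divide by $Y_0$. The proposition follows, as $L\le d$ and $RL/n\le Rs$. \qed

\section{Proofs for the lower bounds}\label{sec:lower}

\subsection{Proof of Proposition~\ref{prop:infinite}}\label{sec:pf-infinite}

We construct $k$ random numbers such that every point near their convex hull
reveals something about one of them that the others cannot predict.

\begin{lemma}\label{lem:cover}
For every $k\ge1$ and $K\ge2$ there are $T<\infty$, a random vector
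$t\in[0,T]^k$, and random sets $B_1,\dots,B_k\subset\R$ with the following
properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The union of the $B_j$ contains every point within
$K(1+\max t-\min t)$ of $[\min t,\max t]$.
\item If $Y$ is a function of $t_{-j}$ and of randomness independent of
$(t,B_1,\dots,B_k)$, then $\P(Y\in B_j)\le2ke^{-K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=1$, take $t_1$ uniform on $[0,Ke^K]$ and $B_1=[t_1-K,t_1+K]$.

Given the construction for $k$, independently draw $\theta$ uniform on
$[0,e^T]$ and $g_1,\dots,g_k$ uniform on $[0,1]$. With $r=e^{\min t-K}$,
define
\begin{align*}
  t_j'&=\theta+e^{t_j}g_j, &
  B_j'&=\{y\ne\theta:\log|y-\theta|\in B_j\}\quad(j\le k),\\
  t_{k+1}'&=\theta, & B_{k+1}'&=[\theta-r,\theta+r].
\end{align*}
Then $t'\in[0,2e^T]^{k+1}$.

To check (a), note that all the $t_j'$ lie in $[\theta,\theta+e^{\max t}]$.
A point $y$ that we must cover thus satisfies
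$|y-\theta|\le(2K+1)e^{\max t}\le e^{\max t+K}$. If $y\notin B_{k+1}'$, then
$\log|y-\theta|\in[\min t-K,\max t+K]$, and so $y\in B_j'$ for some
$j\le k$.

To check (b) for $j\le k$, observe that $\log|Y-\theta|$ is a function of
$t_{-j}$ and of randomness independent of $(t,B_1,\dots,B_k)$, so the
inductive hypothesis applies. For $j=k+1$, condition on $t$, on
$t_1',\dots,t_k'$, and on the randomness in $Y$. Then $Y$ is fixed and
$\theta$ is uniform on the interval
$\mathcal J=[0,e^T]\cap\bigcap_{j\le k}[t_j'-e^{t_j},t_j']$. The conditional
probability that $|Y-\theta|\le r$ is at most $\min\{1,2r/|\mathcal J|\}$,
which equals the conditional probability that $\theta+2r\notin\mathcal J$.
This last event requires $\theta>e^T-2r$ or $e^{t_j}g_j<2r$ for some $j$.
Given $t$ alone, its probability is at most
$2r(e^{-T}+\sum_je^{-t_j})\le2(k+1)e^{-K}$.
\end{proof}

To prove the proposition, we may enlarge $K$ so that $K\ge2$ and
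$2k^2e^{-K}\le\delta$. Take $t$ from Lemma~\ref{lem:cover}, and use the
atoms $a_j=t_je_1$ with mass $\alpha=1/k$. Let $U$ be the standardized first
coordinate of $X$. Then $\norm{X-\mu}_\Sigma^2=U^2+d-1$, where $\E U^2=1$
and $U^2\le k$ by~\eqref{eq:radius}. By Minkowski's inequality,
\[
  \big(\E\norm{X-\mu}_\Sigma^p\big)^{2/p}\le(\E|U|^p)^{2/p}+d-1
  \le k^{1-2/p}+d-1\le\tau^2d .
\]
So $P_a\in\cP_{p,\tau}$ for every value of $t$.

If $\norm{\muhat-\mu}_\Sigma\le K$, then
$|\muhat_1-\mu_1|\le K\sqrt{\Sigma_{11}}\le K(1+\max t-\min t)$, and hence
$\muhat_1\in\bigcup_jB_j$. Lemmas~\ref{lem:hide} and~\ref{lem:cover} bound
the probability of this event by
\[
  \sum_{j=1}^ke^\ell\Big(2ke^{-K}+\frac{n\delta}k\Big)
  \le(n+1)\delta\,e^{2\eps n/k}.
\]
This probability is an average over $t$, so some value of $t$ satisfies the
same bound. \qed

\subsection{Proof of Theorem~\ref{thm:kappa}}\label{sec:pf-kappa}

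An accurate estimate must lie near the affine hull of the atoms. We show
that any such point is strongly correlated with the part of a typical atom
that is orthogonal to all the others.

Let $k=\lfloor d/4\rfloor\ge d/5$, and let $G=[g_1\cdots g_k]$ be a
$d\times k$ standard Gaussian matrix. Use the atoms $a_j=bg_j$, where
$b^2=\kappa/40$, with mass $\alpha=1/k$. By~\ref{f:sv}, for large $d$ the
event $\mathcal E$ that all singular values of $G$ lie in
$[\sqrt d/4,2\sqrt d]$ has probability at least $0.99$. On $\mathcal E$,
\[
  \cov(a_J)+\mu\mu^T=b^2GG^T/k\preceq\tfrac\kappa2I .
\]
Together with~\eqref{eq:radius}, this puts $P_a$ in the class of the
theorem. The exponent in Lemma~\ref{lem:hide} satisfies
$\ell\le10n\eps/d\le L/256\le d/256$.

Set $r=1/(40(\sqrt{2\ell}+3))$, and suppose that a private $\muhat$ has error
at most $br$ with probability $0.9$ throughout the class. Since
$br\gtrsim\sqrt{\kappa\min\{1,d/(n\eps)\}}$, it suffices to derive a
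contradiction. Let $y=\muhat/b$, let $\Pi_j$ project onto the orthogonal
complement of $\{g_i\}_{i\ne j}$, and define
\[
  T_j=\ip{\Pi_jy}{g_j}/\norm{\Pi_jy},
\]
with $T_j=0$ if $\Pi_jy=0$ or $\muhat=\bot$.

\paragraph{Privacy makes $T_j$ small.}
The vector $\Pi_jY_j$ is independent of $g_j$, so Lemma~\ref{lem:hide} gives
$\P(|T_j|>t)\le e^\ell(2e^{-t^2/2}+n\delta/k)$. Here
$n\delta e^\ell\le\frac12\delta^{1/2-1/256}\le0.26$. For large $d$, a union
bound and integration of the tail give
\begin{equation}\label{eq:T-small}
  \P\Big(\max_j|T_j|>\frac{\sqrt d}8\Big)\le de^{-d/256}+0.26\le0.3,\qquad
  \E\min\{|T_j|,\sqrt d\}\le\sqrt{2\ell}+3 .
\end{equation}

\paragraph{Accuracy makes $T_j$ large.}
With probability at least $0.9\cdot0.99-0.3>\frac12$, the event $\mathcal E$
holds, the error is at most $br$, and $\max_j|T_j|\le\sqrt d/8$. We work on
this event.

The matrix $\Sigma$ acts as the identity on vectors orthogonal to all
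differences $g_i-g_j$. Hence $y$ is within Euclidean distance $r$ of the
affine hull of the $g_j$. Write $y=Gx+y^\perp$, with $y^\perp$ orthogonal to
every $g_j$. Then $\norm{y^\perp}\le r$, and $\norm{G(x-x^0)}\le r$ for some
$x^0$ whose entries sum to one. Therefore
\[
  \norm x_1\ge1-\sqrt k\,\norm{x-x^0}\ge1-2r\ge\tfrac12 .
\]
Put $D_j=\norm{\Pi_jg_j}\ge\sqrt d/4$. As $\Pi_jy=x_j\Pi_jg_j+y^\perp$, we
have $|T_j|\ge|x_j|D_j^2/(|x_j|D_j+r)$. Rearranging,
\[
  r|T_j|\ge|x_j|D_j(D_j-|T_j|)\ge|x_j|\,d/32 .
\]
Summing over $j$ gives $\frac1k\sum_j|T_j|\ge1/(16r)$ on our event.
Consequently
\[
  \frac1k\sum_j\E\min\{|T_j|,\sqrt d\}\ge\frac1{32r}>\sqrt{2\ell}+3,
\]
which contradicts~\eqref{eq:T-small}. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}\label{sec:pf-rate}

\paragraph{The sampling term.}
Let $h=1/(4\sqrt n)$, and consider the product laws on $\{\pm1\}^d$ with mean
in $\{\pm h\}^d$, rescaled so that $\Sigma=I$. They lie in $\cP_{\infty,2}$.
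By Pinsker's inequality, flipping one sign of the mean changes the law of
the sample by at most $\frac12$ in total variation. For a uniformly random
mean, any estimator thus gets at least $d/4$ signs wrong in expectation, and
so at least $d/8$ wrong with probability at least $1/7$. Its error is then
at least $h\sqrt{d/8}$.

\paragraph{The construction for the privacy term.}
Take $R_*$ and $q_*$ from Lemma~\ref{lem:params}, and set
\[
  c_0=2^{-13},\qquad k=\lceil q_*m\rceil,\qquad\alpha=\frac{c_0q_*}k,\qquad
  R=\frac{R_*}{20},\qquad b=\frac{Rs}{q_*}=\frac\psi{20q_*}.
\]
That lemma implies
\begin{equation}\label{eq:lb-params}
  k\le\min\{2q_*m,d\},\qquad R^2/k\le b^2\le R^2,\qquad q_*b^2\le1,\qquad
  \alpha\le c_0/m\le c_0/d .
\end{equation}
Draw $\theta\sim\normal(0,b^2I/d)$ and $g_1,\dots,g_k\sim\normal(0,I)$
independently, and use the atoms $a_j=\theta+Rg_j/\sqrt d$. Then
$\mu=c_0q_*\bar a$, where $\bar a$ is the average atom.

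For large $C_0$ we have $d\ge L\ge2\log(2n)\ge20$. By~\ref{f:sv}, with
probability at least $0.99$ we have $\norm\theta\le2b$ and
$\norm{[g_1\cdots g_k]}_{\mathrm{op}}\le3\sqrt d$. On this event
$\norm{a_j}\le5R$ for every $j$, and
\begin{gather*}
  \cov(a_J)\preceq\alpha\sum_ja_ja_j^T
  \preceq c_0q_*\big(8b^2+18R^2/k\big)I\preceq I,\\
  \big(\E\norm{X-\mu}_\Sigma^p\big)^{1/p}
  \le\sqrt d+2\big(\E\norm{a_J}^p\big)^{1/p}
  \le\sigma/2+10Rq_*^{1/p}=\sigma .
\end{gather*}
So $P_a$ lies in the class of the proposition.

Suppose that a private $\muhat$ has error at most $c_0\psi/600$ with
probability $0.9$ throughout that class. Since $\Sigma\preceq2I$, the vector
$y=\muhat/(c_0q_*)$ then satisfies $\norm{y-\bar a}\le b/20$ on an event
$\mathcal G$ of probability at least $0.89$. Let $U=y/\norm y$, with $U=e_1$
if $\muhat\in\{0,\bot\}$, and let $T_j=\ip U{g_j}$.

\paragraph{Accuracy makes $T_j$ large.}
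Let $\beta^2=\E\norm{\bar a}^2=b^2+R^2/k$, so that $b^2\le\beta^2\le2b^2$.
The Gaussian Poincar\'e inequality gives
$\E\norm{\bar a}\ge\beta\sqrt{1-1/d}$. On $\mathcal G$ we have
$\ip U{\bar a}\ge\norm{\bar a}-2\norm{y-\bar a}$. Hence
\[
  \E\ip U{\bar a}
  \ge\E\norm{\bar a}-\frac b{10}-2\E[\norm{\bar a}1_{\mathcal G^c}]
  \ge\beta\big(\sqrt{0.95}-0.1-2\sqrt{0.11}\big)\ge\frac\beta5 .
\]
Given the atoms, $U$ is independent of $\theta$, and
$\E[\theta\mid a]=(b^2/\beta^2)\bar a$. Therefore
\begin{equation}\label{eq:T-large}
  \frac1k\sum_j\E T_j=\frac{\sqrt d}R\,\E\ip U{\bar a-\theta}
  =\frac{\sqrt d\,R}{k\beta^2}\,\E\ip U{\bar a}
  \ge\frac{\sqrt d\,R}{8kb}=\frac{q_*m\sqrt L}{8k}\ge\frac{\sqrt L}{16}.
\end{equation}

\paragraph{Privacy makes $T_j$ small.}
Let $\Phi$ be the standard normal law. As $a_{-j}$ is independent of $g_j$,
Lemma~\ref{lem:hide} gives $\P(T_j\in B)\le e^\ell\Phi(B)+\delta'$ for every
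Borel set $B$, where $\delta'=e^\ell n\alpha\delta$.
By~\eqref{eq:lb-params}, we have $\ell\le2c_0L$ and
$d\delta'\le c_0n\delta e^\ell\le c_0$.

Let $\nu$ be the minimum of the law of $T_j$ and the measure $e^\ell\Phi$.
Its total mass $\nu_0$ is at least $1-\delta'$. By Jensen's inequality, for
all $x>0$,
\[
  \frac x{\nu_0}\int t\,d\nu(t)
  \le\log\Big(\frac1{\nu_0}\int e^{xt}\,d\nu(t)\Big)
  \le\ell+2\delta'+\frac{x^2}2 .
\]
Optimizing over $x$ gives
$\int t\,d\nu\le\sqrt{2(\ell+2\delta')}\le\sqrt{8c_0L}$. By Cauchy--Schwarz,
the rest of the law of $T_j$ contributes at most
$\sqrt{\delta'\,\E\norm{g_j}^2}\le\sqrt{c_0}$ to its mean. Thus
$\E T_j\le4\sqrt{c_0L}<\sqrt L/16$, which contradicts~\eqref{eq:T-large}.
\qed

\section{Proofs for stable weights}\label{sec:weights}

\subsection{Properties of the fixed point}

We generalize~\eqref{eq:fixed} by allowing an \emph{offset} $H\succeq0$. For
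$w\in[0,1]^n$, define
\[
  M(w)=H+\sum_iw_iz_iz_i^T,\qquad
  F_i(w)=u\big(\norm{z_i}_{M(w)}^2/\lambda\big).
\]
The map $F$ is nondecreasing in $w$, $H$, and $\lambda$. By the
Knaster--Tarski theorem it has a greatest fixed point $w^H$, which dominates
every \emph{subsolution}, that is, every $w$ with $w\le F(w)$. It follows
that $w^H$ and $M^H:=M(w^H)$ are nondecreasing in $H$ and $\lambda$.

We also have $w^{H+\eta I}\downarrow w^H$ as $\eta\downarrow0$. Indeed, the
limit dominates $w^H$. It is a fixed point for the offset $H$, because $u$
is continuous on $[0,\infty]$ and $\norm z_M$ is continuous along decreasing
sequences of matrices.

\begin{lemma}\label{lem:full}
Let $\cI\subset[n]$ and $Q=H+\sum_{i\in\cI}z_iz_i^T$. If
$\norm{z_i}_Q^2\le\lambda$ for all $i\in\cI$, then $w_i^H=1$ for all
$i\in\cI$, and so $M^H\succeq Q$.
\end{lemma}

\begin{proof}
The indicator vector of $\cI$ is a subsolution.
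\end{proof}

The next lemma drives both privacy and accuracy. When the offset grows, a
point can gain weight only by losing leverage, and a trace identity controls
the total leverage lost.

\begin{lemma}\label{lem:offset}
For every $H\succeq0$,
$\;\norm{w^H-w^0}_1\le\lambda^{-1}\tr\big((M^H)^\dagger H\big)$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Let $(w,M)$ and $(w',M')$ be the greatest solutions for the
offsets $\eta I$ and $H+\eta I$, and put $t_i=\norm{z_i}_M^2/\lambda$ and
$t_i'=\norm{z_i}_{M'}^2/\lambda$. Then $w\le w'$, $M\preceq M'$, and
$t_i\ge t_i'$. The function $(1+t)u(t)=\min\{1+t,2\}$ is nondecreasing, so
$w_i'-w_i\le w_it_i-w_i't_i'$. Now
\[
  \lambda\sum_iw_it_i=\tr\big(M^{-1}(M-\eta I)\big),\qquad
  \lambda\sum_iw_i't_i'=\tr\big(M'^{-1}(M'-H-\eta I)\big).
\]
Subtracting gives
\begin{equation}\label{eq:trace}
  \lambda\norm{w'-w}_1\le\tr\big(M'^{-1}(H+\eta I)\big)-\eta\tr(M^{-1})
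  \le\tr(M'^{-1}H).
\end{equation}
Since $M'\succeq M^H\succeq H$, the right side is at most
$\tr((M^H)^\dagger H)$. Let $\eta\downarrow0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weights}}

We have already shown~\ref{w:mono}. From
$|\widetilde w_i-w_i|\le\frac14$ we get $4w_i-3\le v_i\le(4w_i-1)_+$, which
gives~\ref{w:round}. It also shows that $v_i>0$ forces $w_i>\frac14$, and
hence $\norm{z_i}_M^2<7\lambda$. Together with $tu(t)\le2$, this
proves~\ref{w:lev}.

For~\ref{w:stable}, delete $z_j$ from the sample. Let $w^-$ and $w^+$ be the
greatest solutions for the remaining points with offsets $0$ and
$H=w_jz_jz_j^T$, and let $M^+$ be the matrix associated with $w^+$. Padding
$w^-$ with a zero gives a subsolution for the full sample, so
$w^-\le w_{-j}$. Also, $w_{-j}$ is a fixed point for the offset $H$, so
$w_{-j}\le w^+$ and $M\preceq M^+$. By Lemma~\ref{lem:offset},
\[
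  \norm{w_{-j}-w^-}_1\le\norm{w^+-w^-}_1
  \le w_j\norm{z_j}_{M^+}^2/\lambda\le w_j\norm{z_j}_M^2/\lambda\le2 ,
\]
where we read the products as zero if $w_j=0$. The vector $w^-$ is the same
for both samples, so $\sum_{i\ne j}|w_i-w_i'|\le4$. Rounding is
$4$-Lipschitz, and so $\sum_{i\ne j}|v_i-v_i'|\le4(4+\frac12)=18$. Adding
$v_j+v_j'\le2$ completes the proof. \qed

\section{Discussion}

Under the moment condition of~\cite{DHK}, the exponent of $d$ in their
sample size requirement cannot be improved. Their dependence on the privacy
parameters and their rate can, and Theorem~\ref{thm:main} gives the optimal
form of each.

Several questions remain. The condition numbers behind
Proposition~\ref{prop:infinite} grow like a tower of height $k$.
Theorem~\ref{thm:kappa} applies at every condition number, but it stops at
$n\asymp dL/\eps$. We have not determined how the threshold moves between
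these two values as a prior bound on the condition number grows. On the
algorithmic side, $\softmean$ uses $p$ and $\tau$ to choose its radius, has
large constants, and is slower than the estimators of~\cite{DHK,BHS}. It
would be useful to attain the rate~\eqref{eq:rate} in their running time.

\appendix

\section{Computing the weights}\label{sec:compute}

We compute $\widetilde w$ for rational data and a rational level
$\lambda\le1$, in time polynomial in $1/\lambda$ and the length of the
input. Both levels used in Theorem~\ref{thm:main} are at least $1/n$. A
common rescaling of the $z_i$ does not change $w^0$, so we may assume they
are integer vectors. Let $D=d+1$ and
$Q=\log\det(I+\sum_iz_iz_i^T)+n$.

\paragraph{A small offset suffices.}
For $x\in(-\infty,0]^n$ and $h\le0$, define
\[
  \Psi(x,h)=\log\det\Big(e^hI+\sum_ie^{x_i}z_iz_i^T\Big)
  +\lambda\sum_i(e^{x_i}-2x_i).
\]
By the Cauchy--Binet formula, the determinant equals
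$\sum_{S\subset[n]}c_S\exp((D-|S|)h+\sum_{i\in S}x_i)$ with nonnegative
integers $c_S$ and $c_\emptyset=1$. So $\Psi$ is jointly convex, and
$\Psi_0\le\Psi\le\Psi_0+Q$ for the positively homogeneous function
\[
  \Psi_0(x,h)=\max_{S:c_S>0}\Big\{(D-|S|)h+\sum_{i\in S}x_i\Big\}
  -2\lambda\sum_ix_i\ \ge Dh .
\]
The optimality conditions for minimizing $\Psi(\cdot,h)$ are the fixed-point
equations for $w_i=e^{x_i}$ with offset $e^hI$. Thus $f(h)=\min_x\Psi(x,h)$
is convex, with subgradient $\zeta(h)=e^h\tr((M^{e^hI})^{-1})$.

By homogeneity, there is a constant $\zeta_0$ with
$0\le f(h)-\zeta_0h\le Q$ for all $h\le0$. A bounded convex function on
$(-\infty,0]$ is nondecreasing, so $0\le\zeta(h)-\zeta_0\le Q/|h|$. For
$h'<h$, the first inequality in~\eqref{eq:trace} gives
\[
  \lambda\norm{w^{e^hI}-w^{e^{h'}I}}_1\le\zeta(h)-\zeta(h')\le Q/|h| .
\]
Letting $h'\to-\infty$ shows that $\norm{w^{\eta I}-w^0}_1\le\frac18$
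whenever $\log\frac1\eta\ge8Q/\lambda$. Fix such an $\eta$ that is a power
of two of polynomial bit length.

\paragraph{Solving with the offset.}
Use the offset $\eta I$, and write $w^*=w^{\eta I}$ and $a=1/(16n)$. Start
from $w=(1,\dots,1)$. While some $i$ has $w_i>(1+a)F_i(w)$, divide $w_i$ by
$1+a$. Monotonicity of $F$ preserves the inequality $w\ge w^*$, and
$w_i^*\ge u(\norm{z_i}^2/(\eta\lambda))$. The loop therefore stops after
polynomially many steps, on rationals of polynomial length.

At termination, let $t_i=\norm{z_i}_{M(w)}^2/\lambda$, and define
$t_i^*\ge t_i$ in the same way from $w^*$. Then
\[
  w_i(1+t_i)\le(1+a)\min\{1+t_i,2\}\le w_i^*(1+t_i^*)+2a .
\]
Moreover
$\lambda\sum_iw_it_i=D-\eta\tr(M(w)^{-1})\ge\lambda\sum_iw_i^*t_i^*$. Summing
over $i$ gives $\norm{w-w^*}_1\le2na=\frac18$. So $\widetilde w=w$ is within
$\frac14$ of $w^0$ in $\ell_1$ norm, as required.

\begin{thebibliography}{99}\small

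\bibitem{ASSU} M.~Aliakbarpour, R.~Silver, T.~Steinke, and J.~Ullman.
Differentially private medians and interior points for non-pathological
data. arXiv:2305.13440, 2023.

\bibitem{ABMT} P.~Anderson, A.~Bakshi, M.~Majid, and S.~Tiegel.
Sample-optimal private regression in polynomial time. arXiv:2503.24321, 2025.

\bibitem{BD} R.~F. Barber and J.~Duchi. Privacy and statistical risk:
formalisms and minimax bounds. arXiv:1412.4451, 2014.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BGSUZ} G.~Brown, M.~Gaboardi, A.~Smith, J.~Ullman, and
L.~Zakynthinou. Covariance-aware private mean estimation without private
covariance estimation. arXiv:2106.13329, 2021.

\bibitem{BHS} G.~Brown, S.~B. Hopkins, and A.~Smith. Fast, sample-efficient,
affine-invariant private mean and covariance estimation for subgaussian
distributions. arXiv:2301.12250, 2023.

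\bibitem{BNSV} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially
private release and learning of threshold functions. In \emph{FOCS}, 2015.

\bibitem{BUV} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the
price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and
A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem{DHK} J.~Duchi, S.~Haque, and R.~Kuditipudi. A fast algorithm for
adaptive private mean estimation. arXiv:2301.07078, 2023.

\bibitem{DL} C.~Dwork and J.~Lei. Differential privacy and robust statistics.
In \emph{STOC}, 2009.

\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of
differential privacy. \emph{Foundations and Trends in Theoretical Computer
Science}, 9(3--4), 2014.

\bibitem{DSSUV} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan.
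Robust traceability from trace amounts. In \emph{FOCS}, 2015.

\bibitem{GLSUZ} R.~Gaucher, E.~Linder, A.~Smith, J.~Ullman, and
L.~Zakynthinou. Dimension-free private mean estimation is impossible without
the covariance. arXiv:2611.06615, 2026.

\bibitem{KSU} G.~Kamath, V.~Singhal, and J.~Ullman. Private mean estimation
of heavy-tailed distributions. arXiv:2002.09464, 2020.

\bibitem{KT} J.~T. Kent and D.~E. Tyler. Redescending M-estimates of
multivariate location and scatter. \emph{Annals of Statistics}, 19(4), 1991.

\bibitem{LKO} X.~Liu, W.~Kong, and S.~Oh. Differential privacy and robust
statistics in high dimensions. arXiv:2111.06578, 2021.

\bibitem{Mar} R.~A. Maronna. Robust M-estimators of multivariate location and
scatter. \emph{Annals of Statistics}, 4(1), 1976.

\bibitem{Nar} S.~Narayanan. Better and simpler lower bounds for
differentially private statistical estimation. arXiv:2310.06289, 2023.

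\bibitem{SU} T.~Steinke and J.~Ullman. Between pure and approximate
differential privacy. \emph{Journal of Privacy and Confidentiality}, 7(2),
2017.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Foundations of Computational Mathematics}, 12(4), 2012.

\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of
random matrices. In \emph{Compressed Sensing}. Cambridge University Press,
2012.

\end{thebibliography}
\end{document}
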